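# Sharp Minimax Regret for Egalitarian Assignment at Proportional and Heavy Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In the `EgalMAB` problem, $U$ users are matched to distinct arms of a $K$-armed stochastic bandit for $T$ steps. Lim, Tan and Soh bounded the regret of the worst-off user by $O(\sqrt{(K-U)T\ln T/U})$. We find the exact leading term of the minimax regret whenever the load $U/K$ has a positive limit. If $U/K\to1$, the minimax regret is
$$(1+o(1))\,\frac{K-U}{U}\,\min\Big\{T,\sqrt{2T\ln\tfrac{K}{K-U}}\Big\},$$
uniformly in $T$. If $U/K\to\rho\in(0,1)$ and $K,T\to\infty$ at arbitrary rates, it is $(v(\rho)/\rho+o(1))\sqrt T$, where $v(\rho)$ is the value of a control problem with one Gaussian arm. Both formulas hold for Gaussian rewards and for the whole subgaussian class. We also give a MOSS policy that is optimal up to a constant factor for all $K,U,T$.

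## 1 Introduction

A bandit agent learns the quality of its options only by using them. When it acts for several users, someone must bear the cost of this learning. Lim et al. (2024) modelled this situation as `EgalMAB`, in which a policy is judged by the user whose expected total reward is smallest. For 1-subgaussian rewards with means in $[0,1]$, their policy `EgalUCB` has regret
$$R_T\le\sqrt{\frac{8544(K-U)T\ln T}{U}}+\frac{4K\min\{U,K-U\}}{U}.\tag{1}$$
They also proved the lower bound $\sqrt{(K-U)T}/(76U)$ for $K\ge2U$.

Their motivating applications are computing clusters and vehicle fleets. Such systems usually keep a sizeable fraction of their resources in use, and sometimes nearly all of them. Results on semi-bandits give the order of the regret at these loads when rewards are bounded, but they leave the constant open. We therefore ask:

> *Exactly how much must the worst-off user lose when a non-vanishing fraction of the arms is in use?*

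Section 3 sets up the problem and Section 4 describes three policies. Sections 5 and 6 give their guarantees and matching lower bounds, which together identify the leading constant at every limiting load $\rho\in(0,1]$. For example, when $U=K-1$ and $T\ge2\ln K$, the minimax regret is asymptotic to $\sqrt{2T\ln K}/K$, whereas (1) is about $92\sqrt{T\ln T/K}$. The results apply equally to stochastic bandits with multiple plays.

## 2 Related Works

**MAB with Multiple Plays.** By (2) below, minimax regret in `EgalMAB` is minimax regret with $U$ plays, divided by $U$. The closest earlier result is due to Zimmert et al. (2019). For bounded, possibly adversarial rewards, they obtain total regret $O(\sqrt{UKT})$ when $U\le K/2$ and $O((K-U)\sqrt{T\ln(K/(K-U))})$ otherwise. These rates match lower bounds of Lattimore et al. (2018) and Koolen et al. (2010), so we claim no novelty for the order of the regret. Our contribution is the leading constant. Ye et al. (2025) analyze a multiple-play version of MOSS (Audibert and Bubeck, 2009) and reach the same rates up to logarithms in $U$ and $K-U$. Theorem 1 removes these logarithms using the pairing argument for matroid bandits (Kveton et al., 2014).

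**Full Information.** Exponential weights attain the sharp constant for prediction with many experts (Cesa-Bianchi et al., 1997; Freund and Schapire, 1997). Zimmert et al. (2019) observed that choosing the idle arms resembles this problem. Our heavy-load policy builds on that observation, but it avoids importance weighting.

**Bandits with Many Arms.** Requiring the number of plays to be correct only on average is the relaxation of Whittle (1988). It is asymptotically tight for a known prior and a fixed horizon (Hu and Frazier, 2017; Brown and Smith, 2020; Zhang and Frazier, 2021). In our setting the instance is worst-case and the horizon grows. We combine the relaxation with the compound-decision idea of Robbins (1951), accept/reject screening in the style of Bubeck et al. (2013), and the $T^{-1/2}$ scaling used in diffusion approximations (Kuang and Wager, 2024).

## 3 `EgalMAB` Problem

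**Environment.** There are $K$ arms and $1\le U<K$ users. Throughout,
$$L=K-U,\qquad \ell=\ln(K/L),\qquad k=\min\{U,L\}.$$
Each arm $a$ has its own i.i.d. sequence of rewards with mean $\mu_a\in[0,1]$, independent of the other arms. Each play reveals the next entry. The class $\mathcal S$ consists of the instances with $\mathbb Ee^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for every reward $X$ of every arm $a$ and all $\lambda\in\mathbb R$. Its subclass $\mathcal V$ has rewards $\mathcal N(\mu_a,1)$. Let $A_*$ be a set of $U$ best arms and $B_*$ its complement. Write $\mu_A=\sum_{a\in A}\mu_a$ and $\mu_*=\mu_{A_*}$.

**Agent Policy.** At step $t$, the agent matches the users to a set $A_t$ of $U$ arms and sees the rewards of these arms. It knows $T$ and may randomize.

**Egalitarian Objective.** Let $S_{u,T}$ be the total reward of user $u$. The regret and the total regret are
$$R_T=\frac{T\mu_*}{U}-\min_u\mathbb ES_{u,T},\qquad \mathrm{Reg}=\sum_{t=1}^T\mathbb E[\mu_*-\mu_{A_t}].$$
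A minimum is at most an average, so
$$R_T\ge\mathrm{Reg}/U.\tag{2}$$
Equality holds if each $A_t$ is matched to the users uniformly at random. All our policies do this, so we only specify $A_t$. Let $R^*_{\mathcal S}=\inf_\pi\sup_{\nu\in\mathcal S}R_T$, and define $R^*_{\mathcal V}\le R^*_{\mathcal S}$ likewise.

**Single-Arm Problem.** A *rule* $\alpha$ acts for some finite number $n$ of stages on one arm with an unknown parameter $m\in\mathbb R$. At each stage it decides whether to play, using its past observations and private randomness. Each play yields an independent $\mathcal N(m/\sqrt n,1)$ observation. Let $p_j(m)$ be the probability of playing at stage $j$, and let $\bar p=\frac1n\sum_jp_j$. For a distribution $G$ with finite mean and quantile function $G^{-1}$, put
$$\mathrm{Top}_\rho(G)=\int_{1-\rho}^1G^{-1}(u)\,du,\qquad r(\alpha,G)=\mathrm{Top}_\rho(G)-\int m\,\bar p(m)\,G(dm),$$
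$$\mathrm{err}(\alpha,G)=\frac1n\sum_{j=1}^n\Big|\int p_j\,dG-\rho\Big|.$$
The constant at load $\rho\in(0,1)$ is
$$v(\rho)=\sup_{G\text{ of bounded support}}\ \ \inf_{\alpha:\ \mathrm{err}(\alpha,G)=0}r(\alpha,G).\tag{3}$$

Below, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

## 4 Policies

A schedule that is longer than $T$ steps is cut off at $T$.

### 4.1 `EgalMOSS`

Let $N=UT/L$ and $b(n)=\sqrt{(4/n)\ln_+(N/n)}$, where $\ln_+=\max\{\ln,0\}$. An arm with $n\ge1$ samples and sample mean $\hat\mu_{a,n}$ has index $I_a(n)=\hat\mu_{a,n}+b(n)$. Set $I_a(0)=1$. At each step, play the $U$ arms of largest index.

We also run this policy on subsets of the arms. If such a subproblem has no users or no idle arms, its action is forced and its regret is zero.

### 4.2 `EgalList`

This policy is for large $\ell$. It chooses the idle arms from a slowly growing shortlist, so all other arms are fully observed. If $T\le2\ell$, it plays arbitrarily. Otherwise, set
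$$J=\lceil\sqrt{\ell/\ln\ell}\,\rceil,\qquad\tau=\lceil T/J\rceil,\qquad\eta=\sqrt{2\ell/T}<1,$$
and use blocks $0,1,\dots,J$ of $\tau$ steps each.

1. In block 0, run `EgalMOSS` with horizon $\tau$. The first shortlist $B_1$ is the idle set at a uniformly random step of this block.
2. Place each arm outside $B_1$ independently and uniformly in one of $JL$ groups.
3. In block $j\ge1$, play every arm outside $B_j$. On $B_j$, run a fresh `EgalMOSS` with $|B_j|-L$ users and horizon $\tau$.
4. After block $j\ge1$, choose one of its steps $t$ uniformly. From each group not contained in $B_j$, make $J$ independent draws among its members outside $B_j$, with probabilities
$$w_t(i)\propto\exp(-\eta Y_{i,t-1}).$$
Here steps are counted from the start of block 1, and $Y_{i,t}$ is the total reward of arm $i$ in steps $1,\dots,t$. Add all drawn arms to $B_j$ to form $B_{j+1}$.

### 4.3 `EgalField`

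This policy takes $\rho,\varepsilon\in(0,1)$ and is defined for $T\ge\varepsilon^{-12}$. Its parameters are
$$D=4\varepsilon^{-9},\quad\beta=\frac{\varepsilon^3}{D},\quad\delta=\frac{\beta\varepsilon^2}{D^2},\quad M=\frac{v(\rho)+D+2}{\delta},\quad q=\lceil\beta T\rceil.$$
Section 6.4 shows that $v(\rho)$ is finite.

The policy keeps a partition $F_+,F_0,F_-$ of the arms, starting with $F_0=[K]$. Arms in $F_+$ are always played, and arms in $F_-$ never are. The remaining $U_0=U-|F_+|$ users share $F_0$. To *collect $s$ samples* means to cycle these users through $F_0$ for $\lceil s|F_0|/U_0\rceil$ steps and keep $s$ fresh rewards of each arm.

1. **Screening.** For each $s=1,2,4,\dots$ with $s\le\varepsilon^{12}T$, as long as $U_0\ge\varepsilon^2K$, perform the following round. Collect $s$ samples. Let $z$ be the $U_0$-th largest sample mean, and let $h_s=s^{-3/4}T^{1/4}$. Move arms with sample mean above $z+h_s$ to $F_+$, and those below $z-h_s$ to $F_-$. This preserves $1\le U_0\le|F_0|$.

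   If $U_0<\varepsilon^2K$ at the end, finish by running `EgalMOSS` on $F_0$ with horizon $T$. Otherwise, keep the last $z$ and continue.

2. **Selection.** Collect $2q$ samples. Use the first $q$ samples of each arm to select a rule $\hat\alpha$, as in Lemma 5. The other $q$ samples of an arm, followed by all its later rewards, form its *tape*.

3. **Execution.** Each arm in $F_0$ runs an independent copy of $\hat\alpha$. If $\hat\alpha$ has $n$ stages, each stage lasts $\lceil T/n\rceil$ steps. During a stage in which its copy plays, the arm *requests* a user and reads one tape entry at every step. At the end of that stage, the copy observes $\sqrt{T/n}\,(\Psi_{T/n}-z)$, where $\Psi_{T/n}$ is the statistic of Lemma 4 computed from these entries.

   At each step, serve as many requests as possible and put spare users on arbitrary other arms of $F_0$. Once an arm has been refused $q$ times, *retire* it and ignore its later requests.

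The $q$ reserve samples ensure that, until an arm is retired, every tape entry it reads has been observed.

## 5 Main Results

**Theorem 1 (Finite-Time Upper Bound).** *For all $K,U,T$ and all $\nu\in\mathcal S$, `EgalMOSS` satisfies*
$$R_T\le26\,\frac LU\sqrt{T\ell}\le26\sqrt{\frac{(K-U)T}{U}}.$$

This confirms the conjecture of Lim et al. (2024) that a MOSS policy removes the factor $\sqrt{\ln T}$ from (1). The next two theorems are the main results.

**Theorem 2 (Upper Bound at Heavy Load).** *There is an absolute constant $\ell_0$ such that, for $\ell\ge\ell_0$, all $T$ and all $\nu\in\mathcal S$, `EgalList` satisfies*
$$R_T\le\Big(1+C\Big(\frac{\ln\ell}{\ell}\Big)^{1/4}\Big)\frac LU\min\{T,\sqrt{2T\ell}\}.$$

**Theorem 3 (Upper Bound at Proportional Load).** *Fix $\rho,\varepsilon\in(0,1)$. If $K,T\to\infty$ and $U/K\to\rho$, then `EgalField` satisfies*
$$\sup_{\nu\in\mathcal S}R_T\le\frac{v(\rho)+C\varepsilon+o(1)}{\rho}\sqrt T.$$

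Gaussian instances match all three bounds.

**Theorem 4 (Policy-Independent Lower Bounds).**

*(a) For all $K,U,T$, we have $R^*_{\mathcal V}\ge\frac cU\min\{kT,L\sqrt{T\ell}\}$.*

*(b) For $\ell\ge\ell_0$ and all $T$, we have $R^*_{\mathcal V}\ge\big(1-C\sqrt{\ln\ell/\ell}\big)\frac LU\min\{T,\sqrt{2T\ell}\}$. This holds even if the rewards of idle arms are observed.*

*(c) If $K,T\to\infty$ and $U/K\to\rho\in(0,1)$, then $\liminf R^*_{\mathcal V}/\sqrt T\ge v(\rho)/\rho$.*

Combining these results with the trivial bound $\mathrm{Reg}\le kT$, and letting $\varepsilon\downarrow0$ in Theorem 3, gives the following.

**Corollary (Minimax Regret).** *Let $R^*$ be either $R^*_{\mathcal S}$ or $R^*_{\mathcal V}$. Then $R^*=\Theta(\min\{kT,L\sqrt{T\ell}\}/U)$ for all $K,U,T$. Moreover,*
$$R^*\sim\begin{cases}\dfrac{K-U}{U}\min\Big\{T,\sqrt{2T\ln\frac K{K-U}}\Big\}&\text{if }U/K\to1,\text{ uniformly in }T,\\[2ex]\dfrac{v(\rho)}{\rho}\sqrt T&\text{if }U/K\to\rho\in(0,1)\text{ and }K,T\to\infty.\end{cases}$$

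It follows that $v(\rho)>0$. Theorems 2 and 4(b) also give $v(\rho)\sim(1-\rho)\sqrt{2\ln(1/(1-\rho))}$ as $\rho\to1$. At heavy load, not observing the idle arms costs nothing to leading order.

For $K\ge2U$ and $T\ge K/U$, the order is $\sqrt{KT/U}$. The $1/U$ scaling that Lim et al. (2024) saw in experiments therefore does not hold in the worst case.

## 6 Regret Analysis

This section derives the theorems from seven lemmas. Lemma 1 is quoted, and the others are proved in Appendices A and B.

### 6.1 Finite-Time Upper Bound

**Lemma 1** (Lattimore and Szepesvári, 2020, Lemma 9.3). *For a 1-subgaussian arm, $N>1$ and $y>0$,*
$$\mathbb P\big(\exists n\ge1:\ \hat\mu_{a,n}+b(n)\le\mu_a-y\big)\le\frac{15}{Ny^2}.$$

*Proof of Theorem 1.* We first show that
$$\mathrm{Reg}\le18\sqrt{kLT}+4L\sqrt{T\ell}.\tag{4}$$
If $N\le1$, then $kT\le L$, so $\mathrm{Reg}\le kT\le\sqrt{kLT}$. Assume $N>1$, fix $x>0$, and let $Z_i=\sup_{n\ge0}(\mu_i-I_i(n))_+$. Lemma 1 gives $\mathbb E(Z_i-x)_+\le15/(Nx)$.

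At step $t$, pair the arms $i\in A_*\setminus A_t$ with the arms $a\in A_t\setminus A_*$. There are at most $k$ pairs. In each pair, the current index $I_a$ is at least that of $i$, so
$$\mu_i-\mu_a\le2x+(Z_i-x)_++(I_a-\mu_a-x)_+.$$
Each value $I_a(n)$ is charged at most once, because $a$ is then played. Also,
$$\sum_{n\ge1}\mathbb E(\hat\mu_{a,n}-\mu_a-x)_+\le\int_x^\infty\sum_{n\ge1}e^{-ny^2/2}\,dy\le\frac2x.$$
Summing over steps and using $UT/N=L$, we obtain
$$\mathrm{Reg}\le2kTx+\frac{17L}{x}+L+L\sum_{n=1}^Tb(n).$$
The best $x$ makes the first two terms sum to $2\sqrt{34kLT}$. Put $n_0=\min\{N,T\}=kT/L\ge1$. Then $L\le L\sqrt{n_0}=\sqrt{kLT}$ and $\ln(N/n_0)\le\ell$. Since $b$ is nonincreasing and vanishes beyond $N$,
$$\sum_{n=1}^Tb(n)\le\int_0^{n_0}\frac{2\sqrt\ell+2\sqrt{\ln(n_0/s)}}{\sqrt s}\,ds=4\sqrt{n_0\ell}+2\sqrt{2\pi n_0}.$$
As $2\sqrt{34}+1+2\sqrt{2\pi}<18$, this proves (4).

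Finally, $\ell=\ln(1+U/L)$ lies between $(k/L)\ln2$ and $U/L$, and $18/\sqrt{\ln2}+4<26$. ∎

### 6.2 Upper Bound at Heavy Load

We may assume $T>2\ell$, since $\mathrm{Reg}\le LT$. For large $\ell_0$ we have $J\ge2$ and $J^2\le T$. Hence $(J-1)\tau\le T$ and $\tau\le2T/J$.

Call an arm $a\in B_*\setminus B_1$ *isolated* if its group $\Gamma_a$ contains no other arm of $B_*$. For such an arm and $j\ge2$, let
$$d_{a,j}=\min_{i\in\Gamma_a\cap B_j}(\mu_i-\mu_a).$$

**Lemma 2.** *Conditionally on block 0 and the groups, every isolated arm $a$ satisfies*
$$\tau\sum_{j=2}^J\mathbb Ed_{a,j}\le\Big(1+\frac4J\Big)\Big(\frac{\ln|\Gamma_a|}{\eta}+\frac{\eta T}{2}\Big).$$

*Proof of Theorem 2.* Let $f(B)$ be the sum of the $L$ smallest means in $B$, minus $\mu_{B_*}$. The total regret of block 0 equals $\tau\mathbb Ef(B_1)$, and by Theorem 1 it is at most $26L\sqrt{\tau\ell}$. Since $|B_j|\le(1+J^3)L$, Theorem 1 bounds the total regret of block $j\ge1$ by
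$$\tau\mathbb Ef(B_j)+26L\sqrt{\tau\ln(1+J^3)}.$$

Given $B_1$, fix a bijection $\sigma:B_*\to B_1$ that is the identity on $B_*\cap B_1$. The numbers $\mu_{\sigma(a)}-\mu_a$ are nonnegative and sum to $f(B_1)$. For $j\ge2$, represent each isolated $a$ by the minimizer in $d_{a,j}$, and every other $a\in B_*$ by $\sigma(a)$. These are $L$ distinct members of $B_j$, so
$$f(B_j)\le\sum_{a\text{ isolated}}d_{a,j}+\sum_{a\in B_*\setminus B_1\text{ not isolated}}(\mu_{\sigma(a)}-\mu_a).$$

Given block 0, an arm of $B_*\setminus B_1$ fails to be isolated with probability at most $1/J$. The second sum therefore has mean at most $\mathbb Ef(B_1)/J$. By Jensen's inequality, $\mathbb E\ln|\Gamma_a|\le\ln(1+K/(JL))\le\ell$. Since $\ell/\eta+\eta T/2=\sqrt{2T\ell}$, Lemma 2 yields
$$\mathrm{Reg}\le\Big(1+\frac4J\Big)L\sqrt{2T\ell}+78L\sqrt{\tau\ell}+26JL\sqrt{\tau\ln(1+J^3)}.$$
Relative to $L\sqrt{2T\ell}$, the excess is $O(J^{-1/2}+\sqrt{J\ln J/\ell})=O((\ln\ell/\ell)^{1/4})$. ∎

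### 6.3 Upper Bound at Proportional Load

Define the cost of the screening decisions by
$$\Lambda=\mu_*-\max\{\mu_A:\ F_+\subseteq A\subseteq F_+\cup F_0,\ |A|=U\}.$$
It never decreases. The loss $\mu_*-\mu_{A_t}$ equals $\Lambda$ plus the *internal regret*, which is measured against the best $U_0$ arms of $F_0$. For every real $y$,
$$0\le\text{internal regret of a step}\le\sum_{a\in F_0}|\mu_a-y|.\tag{5}$$

If the policy reaches selection, set
$$m_a=\sqrt T(\mu_a-z)\ \text{ on }F_0,\qquad m_a=\pm M\ \text{ on }F_\pm,\qquad\Sigma^2=\frac1K\sum_{a\in F_0}m_a^2,$$
and let $G$ be the empirical distribution of $m_1,\dots,m_K$. Otherwise, set $\Sigma=0$.

**Lemma 3.** *At the end of screening, $T\,\mathbb E\Lambda\le C\varepsilon K\sqrt T$. The expected internal regret during screening is at most $C\varepsilon K\sqrt T$. Moreover, $\mathbb E\Sigma^2\le D^2$ and $\mathbb P(\Sigma>D)\le8/K$.*

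The next lemma lets us apply Gaussian rules to subgaussian arms.

**Lemma 4.** *For each real $s\ge1$, there is a randomized statistic $\Psi_s$ of $\lceil s\rceil$ samples with the following property. For every 1-subgaussian arm with mean $\mu$, the law of $\Psi_s$ is within $Cs^{-1/12}$ of $\mathcal N(\mu,1/s)$ in total variation.*

Call a screening outcome *regular* if it leads to selection and $\Sigma\le D$. The next two lemmas are conditional on a regular outcome. Their $o(1)$ terms are uniform over such outcomes and over $\nu\in\mathcal S$.

**Lemma 5.** *There are a finite family of rules, depending only on $\rho$ and $\varepsilon$, and a way to select $\hat\alpha$ from this family using $q$ samples of each arm in $F_0$, such that with probability $1-o(1)$,*
$$\mathrm{err}(\hat\alpha,G)<\delta\quad\text{and}\quad r(\hat\alpha,G)<v(\rho)+\delta.\tag{6}$$

**Lemma 6.** *Given any $\hat\alpha$ in this family that satisfies (6), the expected internal regret of execution is at most $(v(\rho)+5\varepsilon+o(1))K\sqrt T$.*

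*Proof of Theorem 3.* Lemma 3 bounds the contributions of $\Lambda$ and of screening. If the policy finishes with `EgalMOSS`, Theorem 1 bounds the remaining internal regret by $26\sqrt{U_0KT}\le26\varepsilon K\sqrt T$.

Otherwise, by (5), each later step has internal regret at most $K\Sigma/\sqrt T$. By Cauchy–Schwarz and Lemma 3, outcomes with $\Sigma>D$ contribute $o(K\sqrt T)$.

On a regular outcome, selection lasts at most $4q/\varepsilon^2\le8\beta T/\varepsilon^2$ steps for large $T$. It therefore costs at most $8\varepsilon K\sqrt T$. Failure of (6) contributes $o(1)\,DK\sqrt T$, and Lemma 6 covers the remaining case. Altogether,
$$\mathrm{Reg}\le(v(\rho)+C\varepsilon+o(1))K\sqrt T.$$
Dividing by $U$ completes the proof. ∎

### 6.4 Policy-Independent Lower Bounds

Let $A$ be a uniformly random set of $U$ arms. Give these arms rewards $\mathcal N(\Delta,1)$ with $\Delta\in(0,1]$, and give the others rewards $\mathcal N(0,1)$. With $e_t=\mathbb E|A\setminus A_t|$, the total regret averaged over $A$ is $\Delta\sum_te_t$. Let $\Phi$ be the standard normal distribution function.

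**Lemma 7.** *For every policy and every $t\le T$:*

*(i) $e_t\ge U\big(1-U/L-\frac\Delta2\sqrt{UT/L}\big)$.*

*(ii) $e_t\ge\frac{UL}K\big(1-\Delta\sqrt{T/2}\big)$.*

*(iii) If $L\le U$ and $\Phi(-z_0)=L/(U+1)$, then $e_t\ge L\,\Phi(z_0-\Delta\sqrt T)$, even when all rewards are observed.*

*Proof of Theorem 4.* By (2), it suffices to bound the total regret from below under some prior.

(b) We have $L/(U+1)\le2e^{-\ell}$. The Gaussian tail estimate $\Phi(-x)\ge ce^{-x^2/2}/x$ for $x\ge1$ then gives $z_0\ge\sqrt{2\ell}-1$ for large $\ell$. Take $\Delta=\min\{1,(z_0-\sqrt{\ln\ell})/\sqrt T\}$ in (iii). The average total regret is at least
$$(1-\ell^{-1/2})\,L\min\{T,(z_0-\sqrt{\ln\ell})\sqrt T\},$$
which proves (b).

(a) Part (b) covers all $\ell$ above an absolute constant. If $U\le L/2$, take $\Delta=\min\{1,\frac12\sqrt{L/(UT)}\}$ in (i). This gives at least $\frac18\min\{UT,\sqrt{ULT}\}$, and $\sqrt{UL}\ge L\sqrt\ell$. If $U>L/2$ and $\ell$ is bounded, take $\Delta=1/\sqrt{2T}$ in (ii). This gives at least $L\sqrt T/9$.

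(c) Fix $G$ of bounded support. Draw $m_1,\dots,m_K$ independently from $G$, and set $\mu_a=\frac12+m_a/\sqrt T$. These means lie in $[0,1]$ for large $T$.

Any policy defines a rule $\alpha$ with $T$ stages. The rule places its arm at a uniformly random position, adds $\frac12$ to its observations, and runs the policy while simulating the other $K-1$ arms. Then $\int p_j\,dG=U/K$ for every $j$. If $G_K$ is the empirical distribution of the $m_a$, the average total regret divided by $K\sqrt T$ is
$$\mathbb E\,\mathrm{Top}_{U/K}(G_K)-\int m\,\bar p(m)\,G(dm)=r(\alpha,G)+o(1).$$
With a suitable probability $o(1)$, replace $\alpha$ by the rule that always plays or the rule that never plays. This makes $\mathrm{err}$ zero and changes $r$ by $o(1)$. None of these error terms depends on the policy. Taking the supremum over $G$ proves (c). ∎

Part (c) and Theorem 1 show that $v(\rho)<\infty$. Neither of them uses `EgalField`.

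## 7 Discussion

We have determined the leading term of the minimax regret of `EgalMAB` at every positive limiting load. When $U/K\to0$ or $K$ stays bounded, our bounds match only up to a constant factor. Three further questions arise.

**Evaluating the constant.** We have no closed form for $v(\rho)$, and we do not know whether two-point distributions suffice in (3).

**Efficiency.** `EgalMOSS` and `EgalList` are explicit and run in polynomial time. The family of rules in `EgalField` comes from compactness, and we give no bound on its size.

**Unknown horizon.** Doubling preserves Theorem 1 up to a constant factor. It does not preserve the sharp constants.

## Appendix A: Proofs of Upper Bounds

The error $\xi$ of a mean of $s$ samples from a 1-subgaussian arm satisfies $\mathbb E\xi^2\le1/s$ and $\mathbb E\xi^4\le16/s^2$. We write $W_1$ for the Wasserstein distance.

### Proof of Lemma 2

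Since $a$ is isolated, $x_i=\mu_i-\mu_a$ lies in $[0,1]$ for all $i\in\Gamma_a$. Number the steps of blocks $1,\dots,J-1$ consecutively. For $t$ in block $j$, let $P_t=\Gamma_a\setminus B_j$, and let $X_{i,t}$ be the reward of $i\in P_t$ at that step. Let $\theta\le T$ be the last of these steps with $a\in P_t$. The event $\{t\le\theta\}$ is determined before step $t$.

Put $H_0=|\Gamma_a|$, and for $1\le t\le\theta$ put
$$H_t=\sum_{i\in P_t}e^{-\eta(Y_{i,t}-t\mu_a)},\qquad g_t=-\frac1\eta\ln\sum_{i\in P_t}w_t(i)e^{-\eta x_i}.$$
The sets $P_t$ decrease, so
$$H_t\le H_{t-1}\sum_{i\in P_t}w_t(i)e^{-\eta(X_{i,t}-\mu_a)}.$$
By Jensen's inequality and subgaussianity, the conditional mean of $\ln(H_t/H_{t-1})$ given the past is at most $\eta^2/2-\eta g_t$. Optional stopping gives $\mathbb E\ln H_\theta\ge-\eta\,\mathbb E[Y_{a,\theta}-\theta\mu_a]=0$. Hence
$$\mathbb E\sum_{t\le\theta}g_t\le\frac{\ln|\Gamma_a|}{\eta}+\frac{\eta T}2.\tag{7}$$

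Now fix $w_t$. For $i\sim w_t$, let $V=e^{-\eta x_i}\in[1/e,1]$, and let $\bar V$ be the average of $V$ over $J$ independent draws. The smallest drawn $x_i$ is at most $-\eta^{-1}\ln\bar V$. Also,
$$\operatorname{Var}V\le\mathbb E(1-V)^2\le1-\mathbb EV\le-\ln\mathbb EV=\eta g_t.$$
On $[1/e,1]$, the second derivative of $-\ln$ is at most $e^2$. Taylor expansion at $\mathbb EV$ therefore gives
$$\mathbb E[-\ln\bar V]\le\eta g_t+\frac{e^2}{2J}\operatorname{Var}V\le\Big(1+\frac4J\Big)\eta g_t.$$
Thus, if $a\notin B_j$, the mean of $\tau d_{a,j+1}$ given the history through block $j$ is at most $(1+4/J)\sum_{t\in\text{block }j}g_t$. If $a\in B_j$, then $d_{a,j+1}=0$. Sum over $j\le J-1$ and apply (7). ∎

### Proof of Lemma 3

Write $\gamma=\varepsilon^{12}$. The sample sizes grow geometrically, so $\sum_s(s/T)^{1/4}\le C\gamma^{1/4}=C\varepsilon^3$.

*Cost of the decisions.* Consider round $s$, with estimation errors $\xi_a$. At the start of the round, let $A$ be the best $U_0$ arms of $F_0$. Let $\hat A$ be the $U_0$ arms with the largest sample means. Pair the arms $i\in A\setminus\hat A$ with the arms $a\in\hat A\setminus A$. In $A$, replace $i$ by its partner $a$ whenever $i$ moves to $F_-$ or $a$ moves to $F_+$. The resulting set respects all decisions of the round.

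In each replaced pair, the sample mean of $a$ exceeds that of $i$ by at least $h_s$. So
$$\mu_i-\mu_a\le(|\xi_i|-h_s/2)_++(|\xi_a|-h_s/2)_+\le\frac{8(\xi_i^4+\xi_a^4)}{h_s^3}.$$
The expected increase in $\Lambda$ is therefore at most $128Ks^{-2}h_s^{-3}=128KT^{-1/2}(s/T)^{1/4}$. Summing over $s$ proves the first claim.

*Internal regret.* An arm that stays in $F_0$ after round $s$ satisfies
$$|\mu_a-z|\le h_s+|\xi_a|.\tag{8}$$
Round $2s$ lasts at most $4s/\varepsilon^2$ steps. By (5) and (8), its expected internal regret is at most
$$\frac{4s}{\varepsilon^2}K(h_s+s^{-1/2})\le\frac{8K\sqrt T}{\varepsilon^2}\Big(\frac sT\Big)^{1/4}.$$
Round 1 costs at most $2K/\varepsilon^2$, which obeys the same bound with $s=1$. Summing proves the second claim.

*Moments.* If selection is reached, the last round has $s>\gamma T/2$. By (8),
$$\Sigma^2\le2(2/\gamma)^{3/2}+\frac{2T}K\sum_a\xi_a^2,$$
where the sum is over the arms sampled in that round. Given the earlier rounds, the errors are independent. The last term thus has mean at most $4/\gamma$ and variance at most $256/(\gamma^2K)$. The whole right side has mean at most $10\gamma^{-3/2}$, while $D^2=16\gamma^{-3/2}$. Chebyshev's inequality finishes the proof. ∎

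### Proof of Lemma 4

It suffices to treat integer $s$, because added independent noise can raise the variance from $1/\lceil s\rceil$ to $1/s$. Let $\sigma^2\le1$ be the variance of the arm, and let $\bar X$ and $\hat\sigma^2$ be the empirical mean and variance. With independent standard normals $\zeta,\zeta'$ and $\omega=s^{-1/12}$, set
$$\Psi_s=\bar X+s^{-1/2}\Big(\sqrt{(1-\hat\sigma^2)_+}\;\zeta+\omega\zeta'\Big).$$

For $\sigma>0$, the mean central limit theorem (Goldstein, 2010) states that
$$W_1\big(\sqrt s(\bar X-\mu),\mathcal N(0,\sigma^2)\big)\le\frac{\mathbb E|X-\mu|^3}{\sigma^2\sqrt s}.$$
This distance is also at most $2\sigma$, so it is always at most $Cs^{-1/6}$. The fourth-moment bound gives $\mathbb E|\hat\sigma^2-\sigma^2|\le Cs^{-1/2}$, and hence
$$\mathbb E\Big|\sqrt{(1-\hat\sigma^2)_+}-\sqrt{1-\sigma^2}\Big|\le Cs^{-1/4}.$$
It follows that $\sqrt s(\Psi_s-\mu)-\omega\zeta'$ is within $Cs^{-1/6}$ of $\mathcal N(0,1)$ in $W_1$.

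Convolution with $\mathcal N(0,\omega^2)$ turns a $W_1$ distance $d$ into a total variation distance of at most $d/\omega$. Finally, $\mathcal N(0,1+\omega^2)$ is within $\omega^2$ of $\mathcal N(0,1)$ in total variation. ∎

### Proof of Lemma 5

*An open cover.* The distribution $G$ lies in the set $\mathcal K$ of distributions with second moment at most $D^2+M^2$. This set is compact in $W_1$. For any rule $\alpha$, the functions $p_j$ are continuous, because the law of $n$ Gaussian observations is continuous in $m$ in total variation. Also, $\mathrm{Top}_\rho$ is 1-Lipschitz in $W_1$. Therefore
$$\mathcal O_\alpha=\{H\in\mathcal K:\ \mathrm{err}(\alpha,H)<\delta,\ r(\alpha,H)<v(\rho)+\delta\}$$
is open in $\mathcal K$.

These sets cover $\mathcal K$. Given $H\in\mathcal K$, move its mass outside $[-y,y]$ to $0$. For every rule, this changes $\mathrm{err}$ by at most $H(|m|>y)$ and $r$ by at most $2\int_{|m|>y}|m|\,dH$. Both are below $\delta/2$ for large $y$. By (3), the modified distribution has a rule with $\mathrm{err}=0$ and $r<v(\rho)+\delta/2$.

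*A finite family.* Let $\Phi_H$ be the distribution function of $H*\mathcal N(0,1/\beta)$. The map $H\mapsto\Phi_H$ is continuous into the supremum norm. It is injective because a Gaussian characteristic function has no zeros. By compactness, the metric $\|\Phi_H-\Phi_{H'}\|_\infty$ induces the topology of $\mathcal K$.

The Lebesgue number lemma now gives $\lambda>0$ such that every ball of radius $\lambda$ in this metric lies in some $\mathcal O_\alpha$. Fix a finite $\lambda/4$-net of $\mathcal K$, and attach such a rule to each net point.

*Selection.* For $a\in F_0$, compute $O_a=\sqrt T(\Psi_{\beta T}-z)$ from its $q$ samples. For $a\in F_\pm$, simulate $O_a\sim\mathcal N(\pm M,1/\beta)$. Let $\hat\Phi$ be the empirical distribution function of $O_1,\dots,O_K$. Choose the net point $\hat G$ that minimizes $\|\Phi_{\hat G}-\hat\Phi\|_\infty$, and let $\hat\alpha$ be its rule.

The $O_a$ are independent. By Lemma 4, $\hat\Phi(x)$ has mean $\Phi_G(x)+o(1)$, and its variance is at most $1/K$. Apply Chebyshev's inequality at $O(1/\lambda)$ evenly spaced quantiles of $\Phi_G$, and use monotonicity between them. This gives $\|\hat\Phi-\Phi_G\|_\infty<\lambda/4$ with probability $1-o(1)$, uniformly in $G$. On this event $\|\Phi_{\hat G}-\Phi_G\|_\infty<\lambda$, so $G\in\mathcal O_{\hat\alpha}$. ∎

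### Proof of Lemma 6

Write $v=v(\rho)$ and $T'=n\lceil T/n\rceil$. The family of rules is finite, so $T'=(1+o(1))T$. Internal regret is nonnegative, so we may count all $T'$ steps.

*The rule nearly respects the screening.* Let $u_*$ be $1/K$ times the sum of the $U_0$ largest $m_a$ in $F_0$. Put
$$u=\frac1K\sum_{a\in F_0}m_a\bar p(m_a),\qquad\chi=\frac{|F_+|}K\big(1-\bar p(M)\big)+\frac{|F_-|}K\,\bar p(-M)\ge0.$$
The second moment of $G$ is bounded, so
$$\mathrm{Top}_\rho(G)=\mathrm{Top}_{U/K}(G)+o(1)\ge\frac{M|F_+|}K+u_*-o(1).$$
With (6), this gives
$$M\chi+u_*-u\le v+\delta+o(1).\tag{9}$$
Moreover, $|u_*-u|\le\frac1K\sum_{a\in F_0}|m_a|\le D$. By the choice of $M$, we eventually have $\chi\le\delta$.

*Requests nearly match the supply.* Run every copy of the rule on its full tape, without retirement, and let $Q_t\subseteq F_0$ be the set of arms requesting at step $t$. Each arm follows this ideal run until it is retired. The tapes are independent of each other and of $\hat\alpha$, so the events $\{a\in Q_t\}$ are independent across arms. By Lemma 4, $\mathbb P(a\in Q_t)=p_j(m_a)+o(1)$ when $t$ lies in stage $j$. Hence $\operatorname{Var}|Q_t|\le K$ and
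$$\frac{\mathbb E|Q_t|-U_0}K=\int p_j\,dG-\rho+\frac{|F_+|}K\big(1-p_j(M)\big)-\frac{|F_-|}K\,p_j(-M)+o(1).$$
For $\Xi=\sum_{t\le T'}\big||Q_t|-U_0\big|$, it follows that eventually
$$\frac{\mathbb E\Xi}{KT'}\le\mathrm{err}(\hat\alpha,G)+\chi+o(1)\le3\delta.$$

*Plays nearly match the requests.* There are at most $\Xi$ refusals, so at most $\Xi/q$ arms are retired. Let $A'_t=A_t\cap F_0$. This set either contains, or is contained in, the unretired part of $Q_t$. Thus
$$|A'_t\triangle Q_t|\le\big||Q_t|-U_0\big|+\frac{2\Xi}q.$$
Once $T'\le2T$, this gives
$$\frac1{KT'}\sum_t\mathbb E|A'_t\triangle Q_t|\le3\delta\Big(1+\frac4\beta\Big)\le\frac{15\delta}\beta.$$
By Cauchy–Schwarz,
$$\frac1{KT'}\sum_t\mathbb E\sum_{a\in A'_t\triangle Q_t}|m_a|\le D\sqrt{15\delta/\beta}<4\varepsilon.$$
Also, $\frac1{KT'}\sum_t\mathbb E\sum_{a\in Q_t}m_a=u+o(1)$. The expected internal regret is therefore at most
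$$\frac{KT'}{\sqrt T}\big(u_*-u+4\varepsilon+o(1)\big).$$
Now apply (9), together with $\chi\ge0$ and $\delta\le\varepsilon$. ∎

## Appendix B: Proofs of Lower Bounds

### Proof of Lemma 7

Given $A$, choose $i\in A$ and $a\notin A$ uniformly, and hide both from the policy. Under the joint law $\mathbb P$,
$$e_t=U\,\mathbb P(i\notin A_t)=L\,\mathbb P(a\in A_t).$$
Each part compares $\mathbb P$ with a law $\mathbb P'$ in which $(A,i,a)$ has the same distribution but some means are changed.

(i) Lower the mean of $i$ to $0$. Under $\mathbb P'$, given $A\setminus\{i\}$ and the trajectory, $i$ is uniform on $L+1$ arms. So $\mathbb P'(i\in A_t)\le U/L$ at every step. The chain rule bounds the KL divergence of $\mathbb P'$ from $\mathbb P$ by $\Delta^2UT/(2L)$. Pinsker's inequality gives
$$\mathbb P(i\in A_t)\le\frac UL+\frac\Delta2\sqrt{\frac{UT}L}.$$

(ii) Swap the means of $i$ and $a$. By symmetry, $\mathbb P'(i\in A_t)=\mathbb P(a\in A_t)$. The two arms are played at most $2T$ times in total, so the divergence is at most $T\Delta^2$. Pinsker's inequality gives $1-e_t/U-e_t/L\le\Delta\sqrt{T/2}$, which rearranges to the claim.

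(iii) Raise the mean of $a$ to $\Delta$, and work with the full $K\times T$ table of rewards. Under $\mathbb P'$, given $A\cup\{a\}$, the table and the policy's randomness, $a$ is uniform on $U+1$ arms. Only $L$ arms are idle, so
$$\mathbb P'(a\notin A_t)\le\frac L{U+1}=\Phi(-z_0).$$
The two laws differ only by a shift of $\Delta$ in $T$ independent Gaussian entries of unit variance. The Neyman–Pearson lemma therefore gives $\mathbb P(a\notin A_t)\le\Phi(\Delta\sqrt T-z_0)$. The argument does not depend on which entries of the table the policy sees. ∎
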